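# How Much Randomness Does Randomized Sketching Need for Ordinary Least-Squares?

Claude

*Autonomous unpublished manuscript*

## Abstract

A row-sampling sketch fits a least-squares problem with $n$ observations and $p$ covariates from $r$ rescaled rows, chosen without seeing the response. If the response is fixed before the sketch is drawn, the relative excess residual can be made about $p/r$. If the response may depend on the sketch, as in the worst-case criterion of Raskutti and Mahoney, it can be about $n/r$. We determine what happens in between, when the sketch is drawn from a public list of $N$ sketches. For every design and every $N$, some list has excess at most
$$(1+o(1))\,\frac{\big(\sqrt p+\sqrt{n/N}\big)^2}{r}$$
for all responses, as $r/p\to\infty$. The order is optimal even among adaptive and nonlinear algorithms. For sufficiently tall problems, the constant is optimal among sampling sketches. Thus $\log_2(n/p)\pm O(1)$ random bits are necessary and sufficient for the rate $p/r$, whatever the target accuracy. We also construct order-optimal lists in deterministic polynomial time.

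## 1. Introduction

Sketching algorithms can be judged against a statistical model or against worst-case data. Randomness matters for the second comparison. A fixed sketch can handle white noise, but an adversary who knows the sampled rows can make them unrepresentative. This paper asks how unpredictable a sketch must be for its worst-case error to be as small as its statistical error.

### 1.1 Overview of the problem

Let $X\in\mathbb R^{n\times p}$ have rank $p<n$, and let $Y\in\mathbb R^n$. For $S\in\mathbb R^{r\times n}$, the full and sketched least-squares estimators are
$$\beta_{OLS}=X^\dagger Y,\qquad \beta_S=(SX)^\dagger SY.$$
We call $S$ a *sampling matrix* if each of its rows has at most one nonzero entry.

Raskutti and Mahoney (2015) compare three criteria for $S$: prediction efficiency (PE), residual efficiency (RE), and the worst-case (WC) error
$$C_{WC}(S)=\sup_Y\frac{\|Y-X\beta_S\|_2^2}{\|Y-X\beta_{OLS}\|_2^2}.\tag{1}$$
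For leverage-score sampling they state bounds of $O(n/r)$ for PE, and $1+O(p/r)$ for RE and WC.

The WC bound has to be read as a statement about a response fixed before $S$ is drawn. With the supremum placed as in (1), $C_{WC}(S)$ is never smaller than the PE. On some designs it is at least $n/r$ for every sampling matrix (Lemma 1 and Theorem 3 below).

These two readings are the ends of one scale. Suppose that we inspect $X$ and publish $N$ sampling matrices. The adversary then chooses $Y$, and only the index of the sketch is random. The literal criterion (1) is the case $N=1$, and the usual randomized guarantee is the case of unrestricted $N$. We ask for the smallest achievable error as a function of $N$.

### 1.2 Prior results

Both ends of the scale are understood. With unrestricted randomness, leverage-score sampling gives relative-error bounds (Drineas et al., 2006). Chen and Price (2019) obtained an excess of $O(p/r)$ without logarithmic oversampling, and Dolbeault and Chkifa (2023) obtained the asymptotically optimal $(1+o(1))p/r$. With no randomness, Boutsidis et al. (2013) showed that the best ratio has order $n/r$.

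General tools give some information in between. Sparsification of sums of positive semidefinite matrices (de Carli Silva et al., 2016), applied to the matrix $\Gamma$ of Section 2.2, thins any sampling distribution to $O(n)$ sketches at a constant-factor loss. This turns out to be too many by a factor of $p$.

Drawing the list independently and applying matrix concentration introduces a factor $\log n$, and some loss is unavoidable with that approach. For example, take an intercept-only design, fix $r$, and draw $N=n$ uniform subsets. The largest number of subsets containing a common row diverges with $n$, and so does the worst-case error.

We know of no earlier result that determines the dependence on $N$ for general designs, even up to a constant.

### 1.3 Our approach and main results

In Section 2 we extend the three criteria to lists. We then give a single linear matrix inequality that certifies both that every sketch preserves rank and that the list has small WC error.

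In Section 3 we satisfy this inequality in two ways. Theorem 1 uses interlacing polynomials and gives the sharp constant. Theorem 2 uses a greedy algorithm and loses a constant factor. Theorems 3 and 4 are the matching lower bounds. In the regime where the bounds meet, the optimal excess with $\log_2(n/p)+k$ random bits is
$$(1+o(1))\,\big(1+2^{-k/2}\big)^2\,\frac pr ,$$
for positive or negative $k$.

Section 4 discusses what remains open. All proofs are in the appendices.

### 1.4 Additional related work

For the intercept-only design, a list of sketches is a weighted bipartite graph, and its WC error is a spectral expansion parameter. Estimating means from expander neighbourhoods goes back to Goldreich and Wigderson (1997), and Canetti et al. (1995) proved lower bounds on the number of coin tosses. In this special case our formula is the large-degree form of the Ramanujan bound for biregular graphs. See Marcus et al. (2015a) and Gribinski and Marcus (2021) for existence, and Feng and Li (1996) for the lower bound. Theorem 1 shows that the corresponding bound is attainable in every dimension and for every design, however uneven its leverage scores.

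Our upper bounds build on the interlacing and barrier methods of Marcus et al. (2015b) and Batson et al. (2012). Second-order differential operators were used in this setting by, among others, Kyng et al. (2020). The entropy step in Theorem 4 is the usual proof of the inequality of Sidorenko (1993) for trees, and is close in spirit to Hoory (2005).

Doron et al. (2020) study graph sparsification under limited independence. Dereziński et al. (2019) connect statistical and worst-case experimental design, and Epperly and Webber (2026) give sharp results for random embeddings. The latter two papers do not restrict randomness.

## 2. General framework and structural results

### 2.1 A framework for lists of sketches

A *list* $\mathcal S$ consists of sampling matrices $S_1,\dots,S_N\in\mathbb R^{r\times n}$ and probabilities $\mu_1,\dots,\mu_N>0$. It may depend on $X$ but not on $Y$. It is *uniform* if all $\mu_j=1/N$. Define
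$$C_{WC}(\mathcal S)=\sup_{Y\notin\operatorname{col}(X)}\ \sum_{j=1}^N\mu_j\frac{\|Y-X\beta_{S_j}\|_2^2}{\|Y-X\beta_{OLS}\|_2^2}.\tag{2}$$
Under the model $Y=X\beta+\epsilon$, with $\mathbb E\epsilon=0$ and $\mathbb E\epsilon\epsilon^T=I$, define also
$$C_{PE}(\mathcal S)=\sum_j\mu_j\frac{\mathbb E\|X(\beta-\beta_{S_j})\|_2^2}{p},\qquad C_{RE}(\mathcal S)=\sum_j\mu_j\frac{\mathbb E\|Y-X\beta_{S_j}\|_2^2}{n-p}.$$
For $N=1$ these are the criteria of Raskutti and Mahoney. Our object is the minimax excess
$$\mathcal E(n,p,r,N)=\sup_X\ \inf_{\mathcal S}\ \big(C_{WC}(\mathcal S)-1\big).$$

Two comments explain the setting.

- A sampler that tosses at most $B$ coins defines a list with $N\le2^B$. Conversely, a uniform list of length $2^B$ uses $B$ coins.
- The question degenerates for dense projections. If they may depend on $X$, then $S=X^T$ is exact. If they may not, then a design with a column in the kernel of $S_1$ makes (2) infinite.

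### 2.2 Structural results on lists

Let $U\in\mathbb R^{n\times p}$ be an orthonormal basis of $\operatorname{col}(X)$, with rows $u_i^T$ and leverage scores $\ell_i=\|u_i\|_2^2$. Call a list *rank-preserving* if every $S_jU$ has rank $p$. Any other list has infinite WC error. In terms of the oblique projections $\Pi_j=U(S_jU)^\dagger S_j$, put
$$\Gamma=\sum_j\mu_j(\Pi_j-UU^T)^T(\Pi_j-UU^T).$$

**Lemma 1.** *For a rank-preserving list,*
$$C_{WC}=1+\|\Gamma\|_{op},\qquad C_{PE}=1+\frac{\operatorname{tr}\Gamma}{p},\qquad C_{RE}=1+\frac{\operatorname{tr}\Gamma}{n-p}.$$
*Consequently,*
$$C_{WC}\ \ge\ 1+\frac{C_{PE}-1}{\min\{N,\ n/p-1\}}.\tag{3}$$

The identities are the list form of Lemma 1 of Raskutti and Mahoney. The right side of (3) equals $C_{PE}$ when $N=1$ and $n\ge 2p$, and it equals $C_{RE}$ once $N\ge n/p-1$. The reason is that each sketch errs in at most $p$ residual directions. About $n/p$ sketches are needed to spread those errors over the whole residual space.

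The matrix $\Gamma$ is a nonlinear function of the weights $W_j=S_j^TS_j$. Our constructions use the following linear condition instead.

**Lemma 2.** *Let $W_1,\dots,W_N$ be nonnegative diagonal matrices, and let $\alpha,\Lambda>0$. Suppose that for all $z_1,\dots,z_N\in\mathbb R^p$ and all $\epsilon$ with $U^T\epsilon=0$,*
$$2\sum_jz_j^TU^TW_j(Uz_j-\epsilon)\ \ge\ \alpha\sum_j\|z_j\|_2^2-\Lambda\|\epsilon\|_2^2.\tag{4}$$
*Then the uniform list with these weights is rank-preserving, and $C_{WC}\le1+\Lambda/(N\alpha)$.*

## 3. Main theoretical results

### 3.1 Sampling lists with the optimal constant

**Theorem 1.** *Suppose that $\delta=(p/r)^{1/4}<1/6$. For every $X$ and every $N\ge1$, there is a uniform rank-preserving list of $N$ sampling matrices with $r$ rows such that*
$$C_{WC}(\mathcal S)\ \le\ 1+\frac{\big(\sqrt p+\sqrt{n/N}\big)^2}{(1-6\delta)\,r}.$$

We note three features of this result.

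First, it makes no assumption on the leverage scores and has no logarithmic factor. The row budget holds for every member of the list. The leading constant of the fully random bound of Dolbeault and Chkifa is recovered as soon as $N\gg n/p$.

Second, take $N=n/p$ and write $r'=(1-6\delta)r$. By Lemma 1,
$$C_{RE}(\mathcal S)\le C_{WC}(\mathcal S)\le1+\frac{4p}{r'},\qquad C_{PE}(S_j)\le C_{WC}(S_j)\le1+\frac{4n}{r'}\quad\text{for every }j.$$
So $\log_2(n/p)$ bits deliver all three rates of leverage-score sampling. If the adversary learns the index, the error is still within a factor of about four of the deterministic minimax value.

Third, the list is found among the outcomes of sampling with probabilities
$$(1-\theta')\frac{\ell_i}{p}+\frac{\theta'}{n},\qquad \theta'=(1+O(\delta))\frac{\sqrt{n/N}}{\sqrt p+\sqrt{n/N}}.$$
This is the mixture considered by Ma et al. (2015) and by Raskutti and Mahoney. Here its weight is set by the amount of randomness available. Good outcomes may be rare, however, and the proof does not give an efficient algorithm.

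### 3.2 Sampling lists in polynomial time

**Theorem 2.** *Suppose that $r\ge48p$. Given $U$ and $N$, a deterministic algorithm using $O(Nr(n+Np)^3)$ arithmetic operations finds the weights of a uniform rank-preserving list with*
$$C_{WC}(\mathcal S)\ \le\ 1+64\,\frac{p+n/N}{r}.$$

Taking $N=\lceil n/p\rceil$ gives an excess of at most $128p/r$. The construction costs more than solving one least-squares problem. It is relevant when responses are expensive to observe, or when one design serves many responses.

### 3.3 Lower bounds

Assume that $h=n/p$ is an integer, and let $X_0=I_p\otimes\mathbf 1_h$ be the balanced one-way design. Other values of $n$ are handled by appending zero rows, which replaces $n$ by $p\lfloor n/p\rfloor$.

The first bound applies well beyond sketching.

**Theorem 3.** *Let $p\le r<n$. Consider any mixture of $N$ deterministic procedures. Each reads at most $r$ entries of $Y$, possibly adaptively, and returns an arbitrary measurable estimate. On $X_0$, the analogue of (2) is at least*
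$$1+\frac{n/r-1}{\min\{N,\ n/p-1\}}.$$

Its two cases adapt familiar arguments for deterministic and for fully random algorithms (Boutsidis et al., 2013; Chen and Price, 2019). With Theorem 2, it gives
$$\frac14\cdot\frac{p+n/N}{r}\ \le\ \mathcal E(n,p,r,N)\ \le\ 64\cdot\frac{p+n/N}{r}\qquad(48p\le r\le n/2).$$
When $p\ll r\ll n$, it also matches the constant of Theorem 1 if $N\ll n/p$ or $N\gg n/p$. At $N=n/p$ a factor of four remains. The next result closes that gap.

**Theorem 4.** *Suppose that $r/p\to\infty$ and $\log(n/p)/\log(r/p)\to\infty$, with $p$ and $N$ varying arbitrarily. On $X_0$, every list of $N$ sampling matrices satisfies*
$$C_{WC}(\mathcal S)\ \ge\ 1+(1-o(1))\frac{\big(\sqrt p+\sqrt{n/N}\big)^2}{r}.$$
*Hence, by Theorem 1,*
$$\mathcal E(n,p,r,N)=(1+o(1))\frac{\big(\sqrt p+\sqrt{n/N}\big)^2}{r}.$$

The theorem allows arbitrary rescaling factors and arbitrary probabilities $\mu_j$.

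## 4. Discussion and conclusion

The rates $n/r$ and $p/r$, which Raskutti and Mahoney found for prediction and residual efficiency, are also the endpoints of one worst-case trade-off. Each random bit roughly halves the optimal excess until about $\log_2(n/p)$ bits have been used. All further randomness gains at most a factor of about four.

Three questions remain open.

- Can the constant of Theorem 1 be attained in polynomial time?
- When $N$ is comparable to $n/p$, can adaptive or nonlinear procedures beat that constant, or can sampling do so when $n/p$ is only polynomial in $r/p$? For $p\ll r\ll n$, Theorem 3 limits any gain to a factor of four.
- What is the trade-off when $r$ is close to $p$? Our upper bounds do not cover $r<48p$.

## Appendix A. Proofs of the structural results

**Proof of Lemma 1.** Rank preservation gives $\Pi_jU=U$ and $X\beta_{S_j}=\Pi_jY$. For $\epsilon=(I-UU^T)Y$,
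$$Y-X\beta_{S_j}=\epsilon-(\Pi_j-UU^T)\epsilon,$$
and the two terms are orthogonal. Since $\Gamma U=0$, taking a supremum gives the formula for WC, and taking an expectation gives the one for RE. The formula for PE follows from $\|\Pi_j\|_F^2=p+\|\Pi_j-UU^T\|_F^2$. Finally, $\operatorname{rank}\Gamma\le\min\{Np,n-p\}$, which gives (3). ∎

**Proof of Lemma 2.** Put $G_j=U^TW_jU$. Setting $\epsilon=0$ in (4) shows that $2G_j\succeq\alpha I$, so the list is rank-preserving.

Fix $\epsilon$ with $U^T\epsilon=0$, and let $\gamma_j=G_j^{-1}U^TW_j\epsilon$, so that $\Pi_j\epsilon=U\gamma_j$. Take $z_j=\alpha G_j^{-1}\gamma_j$. Since $2G_j-\alpha I\preceq G_j^2/\alpha$, condition (4) gives
$$-\Lambda\|\epsilon\|_2^2\le\sum_j\Big(\frac{\|G_jz_j\|_2^2}{\alpha}-2z_j^TG_j\gamma_j\Big)=-\alpha\sum_j\|\gamma_j\|_2^2.$$
Thus $\epsilon^T\Gamma\epsilon\le\Lambda\|\epsilon\|_2^2/(N\alpha)$. ∎

## Appendix B. Proof of Theorem 1

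We build a random matrix whose positive definiteness implies both (4) and all $N$ row budgets. In a Poisson limit, its expected characteristic polynomial is obtained from a determinant by two separate families of operators. We then apply the barrier method to each family in turn.

### B.1 Tools

A real polynomial is *real stable* if it has no zero at which every variable has positive imaginary part. We use four published facts. Numbers marked MSS refer to the arXiv version of Marcus et al. (2015b).

**(F1)** Let $C$ be symmetric, and let $\xi_k$ be finitely many independent, finitely supported random vectors. Then $\mathbb E\det(\tau I-C-\sum_k\xi_k\xi_k^T)$ is real-rooted. For some outcome, $\lambda_{\max}(C+\sum_k\xi_k\xi_k^T)$ is at most its largest root.

This is MSS Corollary 4.4 with Theorems 3.4 and 4.5. To include $C$, shift it to be positive semidefinite and split it into deterministic rank-one terms.

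**(F2)** If $C$ is symmetric and all $A_k\succeq0$, then $\det(C+\sum_kt_kA_k)$ is real stable or zero. This property is preserved by fixing a variable at a real value, and by the operators $1-\partial_{t_k}\partial_{t_l}$.

See MSS Propositions 3.6 and 3.9. For the last operation, see Lieb and Sokal (1981) or Borcea and Brändén (2010).

**(F3)** A bivariate real stable polynomial of degree $D$ equals $\pm\det(t_1A+t_2B+C)$ for some $D\times D$ Hermitian matrices with $A,B\succeq0$.

This is the Helton–Vinnikov representation, in the form of MSS Lemma 5.5.

**(F4)** Let $f$ be real stable and positive on $\{t\ge0\}$. Suppose that $\partial_if(0)\le\phi_if(0)$ for all $i$, where $\phi_i\ge0$. For a set $J$ of variables and $\sigma>\max_{i\in J}\phi_i$, put $f_J=\prod_{i\in J}(\sigma-\partial_i)f$. If $t\ge0$ and $t_i\ge1/(\sigma-\phi_i)$ for every $i\in J$, then
$$f_J(t)>0\qquad\text{and}\qquad\partial_if_J(t)\le\phi_if_J(t)\quad\text{for all }i.$$

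This is the iteration of MSS Corollary 3.8 and Lemmas 5.7, 5.9 and 5.10, after rescaling the variables by $\sigma$.

For polynomials in a symmetric matrix $M$, let $\partial_A$ denote the derivative in direction $A$. For a vector $v$, abbreviate $\partial_{vv^T}$ to $\partial_v$. These operators commute with each other and with translations. Also,
$$\det(M\pm vv^T)=(1\pm\partial_v)\det M,\qquad\partial_v^2\det M=0.$$

### B.2 The random matrix

Put $V=(\sqrt p+\sqrt{n/N})^2$ and $\theta=\sqrt{n/(NV)}$. Set
$$x=1-\theta+\delta,\qquad y=\theta,\qquad s=\delta^{-2},\qquad g=\delta r,\qquad r_0=(1-3\delta)r,$$
$$\lambda=\frac{Np/x+n/y}{r_0},\qquad\pi_i=\frac{N\ell_i/x+1/y}{\lambda},\qquad\psi=\frac{(s+1)^2p/x+r_0y}{2s}.$$
Then $\pi_i>0$ and $\sum_i\pi_i=r_0$.

Work in $\mathbb R^{Np}\oplus\mathbb R^n\oplus\mathbb R^N$. Let $a_{ji}=e_j\otimes u_i$ lie in the first summand. Let $b_i$ and $c_j$ be the standard basis vectors of the second and third. Define
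$$v_{ji}=\frac{(s+1)a_{ji}-b_i}{\sqrt{2s\pi_i}},\qquad w_{ji}=\frac{(s-1)a_{ji}+b_i}{\sqrt{2s\pi_i}},$$
$$A_i=\frac1{\pi_i}\sum_ja_{ji}a_{ji}^T,\qquad P_j=\sum_i\pi_iv_{ji}v_{ji}^T.$$
For $\zeta=(z,\epsilon,0)$ with $z=(z_1,\dots,z_N)$, we have
$$(v_{ji}^T\zeta)^2-(w_{ji}^T\zeta)^2=\frac2{\pi_i}(u_i^Tz_j)(u_i^Tz_j-\epsilon_i).\tag{5}$$

Fix an integer $L>\max_i\pi_i$. For each pair $(j,i)$, run $L$ trials, each succeeding with probability $\pi_i/L$. A failure contributes zero. A success contributes the matrix
$$v_{ji}v_{ji}^T-(w_{ji}\pm c_j)(w_{ji}\pm c_j)^T$$
with a fair sign. All trials and signs are independent.

Let $E$ be the sum of the contributions, and let $k_{ji}$ be the number of successes for $(j,i)$. The mean of $E$ is
$$\bar E=\sum_{j,i}\pi_i\big(v_{ji}v_{ji}^T-w_{ji}w_{ji}^T-c_jc_j^T\big).$$
Finally, define
$$M_1=(x+y)I_{Np}\oplus\lambda I_n,\qquad M_2=M_1+\frac1g\sum_jP_j,$$
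$$M_*=M_2\oplus(\psi+g)I_N,\qquad R=M_*+E-\bar E.$$

**Claim.** *For large $L$, some outcome has $R\succ0$.*

Each trial contributes $v_{ji}v_{ji}^T-\xi\xi^T$, where $\xi=v_{ji}$ on failure and $\xi=w_{ji}\pm c_j$ on success. Therefore (F1) applies to $-R$. It suffices to show that, for large $L$, all roots of $\mathbb E\det(\tau I+R)$ are negative.

### B.3 The limiting polynomial

Averaging over a single trial applies the operator $1+\pi_iT_{ji}/L$ to the determinant, where
$$T_{ji}=(1+\partial_{v_{ji}})(1-\partial_{w_{ji}}-\partial_{c_j})-1.$$
By independence, as $L\to\infty$ we have, coefficientwise,
$$\mathbb E\det(M+E)\ \longrightarrow\ \exp\Big(\sum_{j,i}\pi_iT_{ji}\Big)\det M.$$

For invertible $M$,
$$\partial_v\partial_w\det M=\det M\cdot\det\big([v\ w]^TM^{-1}[v\ w]\big).$$
The linear change from $(a_{ji},b_i)$ to $(v_{ji},w_{ji})$ has determinant $1/\pi_i$. Hence $\partial_{v_{ji}}\partial_{w_{ji}}\det=\pi_i^{-2}\partial_{a_{ji}}\partial_{b_i}\det$. It follows that $\sum_{j,i}\pi_iT_{ji}$ acts on $\det$ in the same way as
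$$\partial_{\bar E}-\sum_i\partial_{b_i}\partial_{A_i}-\sum_j\partial_{c_j}\partial_{P_j}.$$

The two operators commute, so their exponentials also agree on $\det$. The factor $\exp(\partial_{\bar E})$ is translation by $\bar E$, and both $\partial_{b_i}^2$ and $\partial_{c_j}^2$ annihilate $\det$. Therefore
$$\mathbb E\det(\tau I+R)\ \longrightarrow\ F(M_*+\tau I),\qquad F=\prod_j(1-\partial_{c_j}\partial_{P_j})\prod_i(1-\partial_{b_i}\partial_{A_i})\det.$$

These polynomials in $\tau$ are monic, real-rooted and of the same degree, so their roots converge. The claim thus follows from
$$F(M_*+\tau I)>0\qquad\text{for all }\tau\ge0.\tag{6}$$

### B.4 The first family of operators

On symmetric matrices over $\mathbb R^{Np}\oplus\mathbb R^n$, put $F_1=\prod_i(1-\partial_{b_i}\partial_{A_i})\det$. At block-diagonal points,
$$F_1\big(Z\oplus\operatorname{diag}(\sigma_1,\dots,\sigma_n)\big)=\prod_i(\sigma_i-\partial_{A_i})\det Z.\tag{7}$$

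Let $I^{(j)}$ be the projector onto the $j$th copy of $\mathbb R^p$. Fix $\tau\ge0$ and consider
$$f(t,t')=\det\Big((x+\tau)I_{Np}+\sum_it_iA_i+\sum_jt'_jI^{(j)}\Big).$$
This polynomial is real stable and positive on the nonnegative orthant. Its logarithmic derivatives at the origin are at most $\phi_i=N\ell_i/(\pi_ix)$ in $t_i$, and at most $p/x$ in $t_j'$. Our choice of $\pi_i$ gives
$$\frac1{\lambda-\phi_i}=\pi_iy,\qquad\sum_i\pi_iy\,A_i=yI_{Np}.$$

Apply (F4) with $J=\{t_1,\dots,t_n\}$ and $\sigma=\lambda+\tau$, at the point $t_i=\pi_iy$, $t'=0$. By (7),
$$F_1(M_1+\tau I)>0\quad(\tau\ge0),\qquad\partial_{I^{(j)}}F_1(M_1)\le\frac pxF_1(M_1).\tag{8}$$

Now take $\tau=0$. At the same point, (7) gives $\partial_{b_i}F_1(M_1)=f_{J\setminus\{t_i\}}$. By (F4),
$$F_1(M_1)=(\lambda-\partial_{t_i})f_{J\setminus\{t_i\}}\ge(\lambda-\phi_i)f_{J\setminus\{t_i\}}.$$
Thus
$$\partial_{b_i}F_1(M_1)\le\pi_iy\,F_1(M_1).\tag{9}$$

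Conjugation by $I_{Np}\oplus(-I_n)$ fixes both $F_1$ and $M_1$. Hence the derivative of $F_1$ at $M_1$ vanishes in every direction supported on the off-diagonal blocks. The diagonal blocks of $P_j$ are $\frac{(s+1)^2}{2s}I^{(j)}$ and $\frac1{2s}I_n$. So (8) and (9) give
$$\partial_{P_j}F_1(M_1)\le\psi F_1(M_1).\tag{10}$$

### B.5 The second family of operators

Let
$$H(\tau,t)=F_1\Big(M_1+\tau I+\sum_jt_jP_j\Big).$$
This polynomial is monic in $\tau$ of degree $Np+n$, which is also its total degree. It is real stable by (F2): introduce variables for the directions $b_ib_i^T$ and $A_i$, apply the operators, and set those variables to zero.

We check that $H$ is positive on the nonnegative orthant. Fix $t\ge0$. By (F3),
$$H(\tau,\kappa t)=\pm\det(\tau A+\kappa B+C),\qquad A,B\succeq0.$$
Monicity forces the positive sign and $A\succ0$. By (8), $\det(\tau A+C)\ne0$ for all $\tau\ge0$, so $C\succ0$. Hence $H(\tau,t)>0$ for all $\tau\ge0$.

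Using (10), apply (F4) to $H$ with $J=\{t_1,\dots,t_N\}$ and any fixed $\sigma\ge\psi+g$. At the point $(\tau,1/g,\dots,1/g)$ we obtain
$$\prod_j(\sigma-\partial_{P_j})F_1(M_2+\tau I)>0.$$
For $\sigma=\psi+g+\tau$, the left side equals $F(M_*+\tau I)$. This proves (6), and with it the claim.

### B.6 Reading off the list

Fix an outcome with $R\succ0$, and let $W_j=\operatorname{diag}(k_{ji}/\pi_i)_{i\le n}$. We use the elementary bounds $(s+1)^2/(2s)\le s$, $x\ge\delta$ and $y\le1$, together with $p=\delta^4r$.

*Row budgets.* We have $\psi\le sp/\delta+\delta^2r/2\le2\delta r$. The inequality $c_j^TRc_j>0$ therefore gives
$$\sum_ik_{ji}<r_0+\psi+g\le r.$$
So each $W_j$ comes from a sampling matrix with $r$ rows.

*Accuracy.* Let $\zeta=(z,\epsilon,0)$ with $U^T\epsilon=0$. By (5), $\zeta^TE\zeta$ is the left side of (4), and $\zeta^T\bar E\zeta=2\|z\|_2^2$. Also,
$$\zeta^TP_j\zeta=\frac{(s+1)^2\|z_j\|_2^2+\|\epsilon\|_2^2}{2s}.$$
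Hence $\zeta^TR\zeta\ge0$ is exactly (4), with
$$\alpha=2-x-y-\frac{(s+1)^2}{2sg},\qquad\Lambda=\lambda+\frac N{2sg}.$$

Since $s/g=\delta/p$, we have $\alpha\ge1-2\delta$. Moreover,
$$\frac px+\frac{n}{Ny}\le\frac p{1-\theta}+\frac n{N\theta}=V,$$
and $V\ge1$. Lemma 2 now gives
$$C_{WC}-1\le\frac Vr\Big(\frac1{1-3\delta}+\frac\delta2\Big)\frac1{1-2\delta}\le\frac{V}{r(1-\delta)(1-2\delta)(1-3\delta)}\le\frac V{(1-6\delta)r}.\qquad∎$$

## Appendix C. Proof of Theorem 2

Work in $\mathbb R^{Np}\oplus\ker U^T$, and let $I_1,I_2$ be the projectors onto the two summands. For each pair $(j,i)$ put
$$a=e_j\otimes u_i,\qquad d=a-(I-UU^T)e_i.$$
Summing over all pairs gives
$$\sum aa^T=\sum ad^T=I_1,\qquad\sum dd^T=I_1+NI_2.$$
Adding $w$ to $(W_j)_{ii}$ adds $w(ad^T+da^T)$ to the quadratic form on the left of (4).

Set
$$T=\lceil Nr/2\rceil,\qquad q=\frac T{8Np}\ge3,\qquad D=qI_1+NI_2,\qquad\Delta=I_1-\frac D{2q}.$$
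We maintain a matrix $M\succ0$ whose potential $\Phi(M)=\operatorname{tr}(DM^{-1})$ is at most $1$. This holds for the initial matrix $M_0=2qNp\,I_1+2Nn\,I_2$. Each of $T$ steps subtracts $\Delta$ and then adds one term $w(ad^T+da^T)$ with $w>0$.

*The shift.* The invariant implies $M\succeq D$, and we have $\Delta\preceq D/(2q)$. So $M'=M-\Delta$ is positive definite, with $\Phi(M')\le2q/(2q-1)$. Put
$$G=(M')^{-1},\qquad K=GDG,\qquad k_1=\operatorname{tr}(KI_1),\qquad k_2=\operatorname{tr}(KD).$$
By convexity of $\Phi$ and the AM–GM inequality,
$$\Phi(M')-\Phi(M)\le\operatorname{tr}(K\Delta)=k_1-\frac{k_2}{2q}\le\frac{qk_1^2}{2k_2}.\tag{11}$$

*The update.* Write $G_{ad}=a^TGd$, and similarly for the other entries of $G$ and $K$. For each pair, let $\rho=G_{aa}K_{dd}+G_{dd}K_{aa}$. If $K_{ad}>0$, set
$$\omega=\frac{K_{ad}}\rho,\qquad w=\frac\omega{1-\omega G_{ad}}.$$
Since $\rho\ge2\sqrt{G_{aa}G_{dd}}\,K_{ad}$, we have $\omega\sqrt{G_{aa}G_{dd}}\le1/2$. In particular $w>0$.

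The matrix $M'+w(ad^T+da^T)$ is positive definite, because
$$1+w\big(G_{ad}-\sqrt{G_{aa}G_{dd}}\big)=w\big(1/\omega-\sqrt{G_{aa}G_{dd}}\big)>0.$$
By the Woodbury formula, the update decreases the potential by
$$\frac{2\omega K_{ad}-\omega^2\rho}{1-\omega^2G_{aa}G_{dd}}\ \ge\ \frac{K_{ad}^2}{\rho}.$$

*Choosing the pair.* We have
$$(q-1)\rho\le\big((q-1)G_{aa}+G_{dd}\big)\big((q-1)K_{aa}+K_{dd}\big),\qquad\sum\big((q-1)aa^T+dd^T\big)=D.$$
Cauchy–Schwarz therefore gives $\sum\sqrt\rho\le\sqrt{\Phi(M')k_2/(q-1)}$. Also $\sum K_{ad}=k_1>0$, and $K_{ad}=0$ whenever $\rho=0$. Hence some pair has $K_{ad}>0$ and
$$\frac{K_{ad}^2}\rho\ge\frac{(q-1)(2q-1)}{2q}\cdot\frac{k_1^2}{k_2}\ge\frac{qk_1^2}{2k_2},$$
where the last step uses $q\ge3$. By (11), updating this pair restores the invariant. A search over all pairs takes $O((n+Np)^3)$ operations.

*The output.* After $T$ steps, $M\succ0$ gives (4) with
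$$\alpha=\frac T2-2qNp=\frac T4,\qquad\Lambda=2Nn+\frac{TN}{2q}=2Nn+4N^2p.$$
By Lemma 2 the excess is at most $(16n/N+32p)/r$.

The sketches use at most $T\le N(r+1)/2$ rows in total, so at most half of them have more than $r$ rows. Replace each oversized sketch by a copy of a different retained sketch. This at most doubles $\Gamma$ in the semidefinite order, and the stated bound follows. ∎

## Appendix D. Proofs of the lower bounds

The design $X_0$ has $p$ groups of $h$ observations, and $\beta_{OLS}$ is the vector of group means. For any estimate $\widehat\beta$, the excess squared residual is $h\|\widehat\beta-\beta_{OLS}\|_2^2$.

### D.1 Proof of Theorem 3

Some procedure has probability at least $1/N$. Run it on $Y=0$. In some group it reads at most $k=\lfloor r/p\rfloor$ entries, and $1\le k<h$.

Set $Y=t$ on $h-k$ unread entries of that group, and $Y=0$ elsewhere. The output of the procedure does not depend on $t$. The optimal squared residual is $t^2k(h-k)/h$, while the excess is $(1+o(1))t^2(h-k)^2/h$ as $t\to\infty$. So the worst-case relative excess of the mixture is at least
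$$\frac{h/k-1}{N}\ge\frac{n/r-1}N.$$

For the other bound, let $Y=X_0\beta+\epsilon$ with independent $\beta\sim\mathcal N(0,\eta^{-1}I)$ and $\epsilon\sim\mathcal N(0,I)$. The event that a deterministic procedure reads a given set is determined by the entries in that set. Its posterior is therefore the usual Gaussian posterior given those entries.

If it reads $k$ entries of a group, then $h$ times the posterior variance of that group's mean is
$$\frac1h\Big(\frac{(h-k)^2}{k+\eta}+h-k\Big)\ge\frac{h-k}{k+\eta}.$$
The right side is convex and decreasing in $k$. Summing over groups, the expected excess of every procedure is at least $p(h-r/p)/(r/p+\eta)$. The expected optimal squared residual is $n-p$. Letting $\eta\to0$ shows that the worst-case relative excess is at least $(n/r-1)/(n/p-1)$. ∎

### D.2 Proof of Theorem 4

Put $d=r/p$ and $\kappa=C_{WC}(\mathcal S)-1$. By hypothesis, $d\to\infty$ and $h/d^k\to\infty$ for every fixed $k$. We must show that
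$$d\kappa\ge(1-o(1))\big(1+\sqrt{h/N}\big)^2.$$

Suppose that this fails by a fixed factor along a subsequence. We may assume that $h/N\to c\in[0,\infty]$. Theorem 3 gives $d\kappa\ge(1-o(1))\max\{1,h/N\}$, which rules out $c=0$ and $c=\infty$. Hence $N\asymp h$ and $\kappa\asymp1/d$. In particular, the list is rank-preserving.

*Step 1: a nonnegative matrix.* Choose a group in which the numbers $d_j$ of distinct sampled rows satisfy $\sum_j\mu_jd_j\le d$. Sketch $j$ estimates the mean of that group by $\sum_i\omega_{ji}Y_i$, where $\omega_{ji}\ge0$ and $\sum_i\omega_{ji}=1$. Define the $N\times h$ matrix
$$B_{ji}=\sqrt{h\mu_j}\,\omega_{ji}.$$

Responses supported on this group show that $\|Bv\|_2^2\le\kappa\|v\|_2^2$ for all $v\perp\mathbf 1$. Thus $B=B_0+B_1$, where $B_1=B\mathbf 1\mathbf 1^T/h$ has rank one and norm one, $\|B_0\|_{op}^2\le\kappa$, and $B_0B_1^T=0$. For fixed $k$ it follows that
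$$\operatorname{tr}(BB^T)^k\le(1+\kappa)^k+h\kappa^k=(1+o(1))h\kappa^k.\tag{12}$$

Every column of $B$ has norm at most $\sqrt\kappa+h^{-1/2}$. For the $j$th row $B_{j\cdot}$,
$$\frac{h\mu_j^2}d\le\frac{h\mu_j}{d_j}\le\|B_{j\cdot}\|_2^2\le\kappa+\mu_j.$$
This gives $\mu_j=O(\sqrt{d/h})=O(1/d)$. Therefore all rows and columns of $B$ have squared norm $O(1/d)$.

*Step 2: removing large entries.* Let $H_{ji}=B_{ji}^2$ if $B_{ji}\le d^{-3/4}$, and $H_{ji}=0$ otherwise. Put $Z=\sum_{j,i}H_{ji}$.

We have $\sum_{j,i}\sqrt{\mu_j}B_{ji}=\sqrt h$. The removed entries contribute at most
$$d^{3/4}\sum_j\sqrt{\mu_j}\,\|B_{j\cdot}\|_2^2=O\big(d^{-1/4}\sqrt N\big)=o(\sqrt h).$$
Cauchy–Schwarz over the remaining nonzero entries gives $(1-o(1))h\le Z\sum_j\mu_jd_j$. Hence
$$Z\ge(1-o(1))\,h/d.\tag{13}$$

*Step 3: counting trees.* Let $\mathcal T$ be a rooted plane tree with $k$ edges. Suppose that it has $a$ vertices at even depth and $b$ at odd depth, so that $a+b=k+1$. Map even vertices to rows and odd vertices to columns. Give each map the product of the entries of $H$ along its edges, and let $\hom(\mathcal T)$ be the total weight.

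Regard $\nu=H/Z$ as a probability distribution on pairs. Consider the Markov chain indexed by $\mathcal T$ in which every edge has law $\nu$. It gives a map of positive weight the probability $\prod_e\nu_e/\prod_v\nu_v^{\deg v-1}$. Here $\nu_e$ is the probability of the image of the edge $e$, and $\nu_v$ is the marginal probability of the image of the vertex $v$.

The two marginals have entropies at most $\log N$ and $\log h$. Jensen's inequality and (13) therefore give
$$\hom(\mathcal T)=Z^k\,\mathbb E\prod_v\nu_v^{\deg v-1}\ \ge\ Z^kN^{a-k}h^{b-k}\ \ge\ (1-o(1))\,Nc^{\,b}d^{-k}.$$

Non-injective maps are negligible. Suppose that two specified vertices of equal parity have the same image. Delete an edge on the path between them, bounding its weight by $d^{-3/2}$, and identify the two vertices. The result is a tree with $k-1$ edges. By Step 1, its maps have total weight $O_k(Nd^{-(k-1)})$. So all non-injective maps together have weight $O_k(Nd^{-k-1/2})$.

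*Step 4: comparing moments.* The depth-first traversal of an injectively mapped tree is a closed walk of length $2k$, and the walk determines both the tree and the map. All terms in the walk expansion of $\operatorname{tr}(BB^T)^k$ are nonnegative. Therefore
$$\operatorname{tr}(BB^T)^k\ge(1-o(1))\,Nd^{-k}m_k(c),\qquad m_k(c)=\sum_{\mathcal T}c^{\,b(\mathcal T)}.$$

The Narayana polynomial $m_k(c)$ is the $k$th moment of a Marchenko–Pastur law whose support has right endpoint $(1+\sqrt c)^2$ (Bai and Silverstein, 2010, Chapter 3). Hence $m_k(c)^{1/k}\to(1+\sqrt c)^2$.

Comparison with (12) gives $\liminf d\kappa\ge(m_k(c)/c)^{1/k}$ for every $k$. Letting $k\to\infty$ yields $\liminf d\kappa\ge(1+\sqrt c)^2$, a contradiction. ∎
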